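# Estimating the treatment effect in the enrolled cohort of a partially nested trial: minimax estimation and exact confidence intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially nested trial, some randomized individuals belong to a cohort of trial-eligible individuals and the others do not. We ask how accurately one can estimate the average treatment effect among the actual members of that cohort. With full nesting, the classical answer is to use the efficient estimator of the population effect and accept a conservative variance. We show that this answer fails with partial nesting. The augmented weighting estimator is asymptotically inadmissible unless the conditional outcome distributions in the two arms differ only in location. Its usual confidence interval is guaranteed to be conservative exactly when at least half of the trial is nested at every covariate value. We derive the local asymptotic minimax bound over all estimators and the shortest length of a valid interval. Both are determined by a weak optimal transport problem over the unidentified joint distribution of the potential outcomes, and we construct an estimator that attains them. A closed-form version is minimax for binary outcomes and, under equal allocation, is within a factor of 6/5 for any bounded outcome. Last, partial nesting allows an estimator whose limiting distribution does not depend on that joint distribution. It gives asymptotically exact intervals, and no such estimator exists in fully nested or non-nested designs.

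## INTRODUCTION

We consider the average treatment effect in the cohort that was actually enrolled in the nested part of a partially nested trial. Robertson et al. [1] introduced this design as an intermediate between the fully nested and non-nested designs [2]. They proposed estimators of the effect in the population underlying the cohort.

Their example, the Necrotizing Enterocolitis Surgery Trial (NEST) [3], also motivates our question. Its first phase enrolled 156 randomized and 226 non-randomized infants. Its second phase added 152 randomized infants. The investigators chose the infants of the first phase as their target [1]. One can read that choice literally and ask what difference it would have made to treat those 382 infants one way instead of the other. The outcome of a first-phase participant then carries information about outcomes in general and also about one member of the target. A second-phase outcome carries only the first kind of information.

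Effects in the enrolled sample have been studied since Neyman [4]. When the whole trial lies in the sample, the usual estimator of the population effect is also used for the sample effect. Its variance then contains an unidentified term, which is dropped or bounded [5–7]; Aronow et al. [8] obtained the sharp bound. Sekhon and Shem-Tov [9] avoided that term by changing the estimand to the sample effect on the treated. Jin and Rothenhäusler [10] developed inference conditional on the attributes of the sample at hand or of a disjoint sample. The closest general theory is that of Zhang [11], who gave information bounds for sums of partly unobserved variables. In our problem, the efficient influence function suggested by that theory depends on the joint distribution of the potential outcomes, so it cannot be estimated. To our knowledge, the optimal procedure has not been determined for a target cohort that contains only part of a trial.

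Here, we determine it. We add to the augmented weighting estimator of [1] a contrast between the outcomes in the two parts of the trial. The contrast has mean zero and cannot help in estimating the population effect, but it predicts how the cohort differs from the population. We find the best contrast and show that no other estimator has a smaller worst-case error. We also show that a suitable contrast removes Neyman's unidentified term without changing the estimand. All proofs are in the Appendix.

## STUDY DESIGN, DATA, ESTIMANDS

**Study design and data:** We follow the notation of [1]. The vector $X$ contains baseline covariates, $S$ indicates trial participation, $A\in\{0,1\}$ is the treatment, and $Y$ is the outcome. We have $P=0$ in the nested part and $P=1$ in the non-nested part, where everyone has $S=1$. The potential outcomes are $Y^0$ and $Y^1$. The $n$ sampled individuals are independent and identically distributed, and for each we observe $O=(X,P,S,SA,SY)$. All probabilities refer to the sampled population; that is, they are conditional on $D=1$ in the notation of [1]. We write
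$$C=I(P=0),\qquad T_a=I(S=1,A=a),\qquad s_a=2a-1,\qquad n_0=\sum_{i=1}^n C_i .$$
We assume $\bar q=\Pr[P=0]>0$ and write $\mathrm E_0[\,\cdot\,]$ for $\mathrm E[\,\cdot\mid P=0]$.

**Sampling properties:** Let $q(X)=\Pr[P=0\mid X]$, $p(X)=\Pr[S=1\mid X]$, and $w=q/p$. Two further probabilities describe the overlap between the trial and the cohort:
$$\lambda(X)=\Pr[P=0\mid X,S=1],\qquad \pi(X)=\Pr[S=1\mid X,P=0],$$
with $\pi=0$ where $q=0$. Thus $\lambda$ is the fraction of the trial that is nested, and $\pi$ is the fraction of the cohort that is randomized. They satisfy $p\lambda=q\pi=p+q-1$. The results depend on them through
$$\kappa=1-2\lambda,\qquad b=\pi(1-\lambda).$$
Full nesting corresponds to $\lambda=1$ and no nesting to $\lambda=0$. Within the cohort, $b>0$ exactly when $0<\lambda<1$.

**Estimands:** The population effect studied in [1] is $\mathrm E_0[Y^1-Y^0]$. Our estimand is the *cohort effect*
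$$\theta=\frac1{n_0}\sum_{i=1}^n C_i\,(Y_i^1-Y_i^0).$$
As in [6, 7], errors and coverage probabilities are evaluated over the joint distribution of the data and $\theta$.

## IDENTIFICATION ANALYSIS

**Conditions:** Throughout, we assume the following for some constant $\delta_0>0$.

*B1. Consistency and boundedness:* $Y=Y^a$ when $T_a=1$, and $Y^0,Y^1\in[0,1]$.

*B2. Randomization:* Given $X$ and $S=1$, treatment is independent of $(P,Y^0,Y^1)$. The probabilities $e_a(X)=\Pr[A=a\mid X,S=1]$ are known and at least $\delta_0$.

*B3. Exchangeability:* Given $X$, the pair $(Y^0,Y^1)$ is independent of $(P,S)$.

*B4. Positivity of participation:* $p(X)\ge\delta_0$.

*B5. Non-degenerate outcomes:* $\sigma_a^2(X)=\operatorname{Var}[Y^a\mid X]\ge\delta_0$ for $a=0,1$.

**Reasoning about the conditions:** Condition B3 is stronger than the mean exchangeability used in [1]. We state it for the pair because $\theta$ involves both potential outcomes of each cohort member. It does not restrict the dependence between $Y^0$ and $Y^1$. Any bounded outcome can be rescaled to satisfy B1.

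**What is and is not identified:** The data identify the conditional distribution $F_a(\cdot\mid x)$ of each $Y^a$ and its mean $g_a(x)$. They carry no further information about the joint conditional distribution $\gamma(\cdot\mid x)$ of $(Y^0,Y^1)$. We call $\gamma$ the *coupling* and write $\Gamma$ for the set of all couplings with marginals $F_0,F_1$. Define
$$\epsilon_a=Y^a-g_a(X),\qquad \tau=\epsilon_1-\epsilon_0,\qquad m_a^\gamma(X,Y^a)=\mathrm E^\gamma[\tau\mid X,Y^a].$$
Here $\tau$ is the part of an individual's effect that the covariates do not explain. The function $m_a^\gamma$ is its best predictor from the one outcome we can observe. Neither $\mathrm E[\tau^2\mid X]$ nor $m^\gamma=(m_0^\gamma,m_1^\gamma)$ is identified.

## ESTIMATION AND INFERENCE

**A class of estimators:** A *correction* is a pair $h=(h_0,h_1)$ of bounded functions with $\mathrm E[h_a(X,Y^a)\mid X]=0$. Given an estimated correction $\widehat h$, define
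$$\widehat\theta(\widehat h)=\frac1{n_0}\sum_{i=1}^n\left[C_i(\widehat g_1-\widehat g_0)+\sum_a T_{a,i}\left\{\frac{s_a\widehat w}{e_a}(Y_i-\widehat g_a)+(C_i-\widehat\lambda)\,\widehat h_a(X_i,Y_i)\right\}\right], \tag{1}$$
where the functions of $X$ are evaluated at $X_i$. All estimated functions are cross-fitted over a fixed number of folds of equal size [12]. The choice $\widehat h=0$ gives the augmented weighting estimator of [1]. The added term compares nested with non-nested participants in the same arm.

For pairs of functions, we use the inner product
$$\langle h,h'\rangle=\mathrm E_0\Big[b\sum_a e_a\,h_a(X,Y^a)\,h'_a(X,Y^a)\Big]$$
and the corresponding seminorm $\|\cdot\|$. Neither depends on the coupling. We write $\|\cdot\|_2$ for the $L^2$ norm under the distribution of $X$. The estimated functions should satisfy two conditions.

*E1.* The functions $\widehat g_a,\widehat w,\widehat\lambda,\widehat h_a$ are bounded by a fixed constant. The first three are consistent in $\|\cdot\|_2$, and $\|\widehat h-h\|=o_P(1)$ for some correction $h$.

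*E2.* For each $a$, $\ \|\widehat w-w\|_2\|\widehat g_a-g_a\|_2+\|\widehat\lambda-\lambda\|_2\,\big\|\int\widehat h_a\,dF_a\big\|_2=o_P(n^{-1/2})$.

**Large-sample distribution:** Let $V_0=\mathrm E_0[w\sum_a\sigma_a^2/e_a]$.

**Result 1.** *Under E1 and E2, if the coupling is $\gamma$, then $\sqrt{n_0}\{\widehat\theta(\widehat h)-\theta\}$ converges in distribution to $N(0,R(h,\gamma))$, where*
$$R(h,\gamma)=V_0+\mathrm E_0^\gamma[\kappa\tau^2]+\|h\|^2-2\langle h,m^\gamma\rangle. \tag{2}$$

With full nesting, $\kappa=-1$ and $b=0$. The last two terms then vanish, and (2) is Neyman's variance formula. With partial nesting, the best correction would be $h=m^\gamma$, with variance
$$R(\gamma)=V_0+\mathrm E_0^\gamma[\kappa\tau^2]-\|m^\gamma\|^2 .$$
That correction depends on the unidentified coupling.

**The minimax bound:** Define
$$R^*=\max_{\gamma\in\Gamma}\left\{V_0+\mathrm E_0^\gamma\Big[\kappa\tau^2-b\sum_a e_a\big(\mathrm E^\gamma[\tau\mid X,Y^a]\big)^2\Big]\right\}=\max_{\gamma\in\Gamma}R(\gamma). \tag{3}$$
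With full nesting, (3) is an ordinary transport problem, solved by the comonotone coupling as in [8]. With partial nesting, the objective contains squared conditional means, which makes it a weak transport problem in the sense of Gozlan et al. [13]. The conditional means in both directions enter, and they must come from the same coupling. The maximum is attained at some $\gamma^*$, and we put $h^*=m^{\gamma^*}$.

To estimate $h^*$, take estimates $\widehat F_a(\cdot\mid x)$ on $[0,1]$ with means $\widehat g_a(x)$ and variances $\widehat\sigma_a^2(x)$. At each $x$, minimize the convex function
$$\widehat\rho_x(h)=\max_{\gamma}\int\Big[\widehat\kappa\,\widehat\tau^2+\widehat b\sum_a e_a\{h_a(y^a)^2-2h_a(y^a)\widehat\tau\}\Big]\,d\gamma(y^0,y^1) \tag{4}$$
over pairs of $L$-Lipschitz functions from $[0,1]$ to $[-2,2]$. Here $\widehat\tau=y^1-\widehat g_1(x)-y^0+\widehat g_0(x)$, and $\gamma$ ranges over couplings of $\widehat F_0(\cdot\mid x)$ and $\widehat F_1(\cdot\mid x)$. The program is finite-dimensional when these two distributions have finite support. Call a minimizer $\widetilde h$, and set
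$$\widehat h^*_a=\widetilde h_a-\int\widetilde h_a\,d\widehat F_a,\qquad \widehat R=\frac1{n_0}\sum_{i=1}^n C_i\Big\{\widehat w\sum_a\frac{\widehat\sigma_a^2}{e_a}+\widehat\rho_{X_i}(\widetilde h)\Big\},$$
truncating $\widehat R$ at zero. Let $d_a(x)$ be the Wasserstein-1 distance between $\widehat F_a(\cdot\mid x)$ and $F_a(\cdot\mid x)$.

*E3.* The estimate $\widehat w$ is uniformly bounded, $\widehat\lambda,\widehat\pi\in[0,1]$, and all three are consistent in $\|\cdot\|_2$. The sequence $L=L_n\to\infty$ satisfies $L\|d_a\|_2=o_P(1)$ and $(\|\widehat w-w\|_2+L\|\widehat\lambda-\lambda\|_2)\|d_a\|_2=o_P(n^{-1/2})$.

For example, E3 holds with $L=\log n$ if all the errors are $o_P(n^{-1/4}/\log n)$.

We compare procedures over neighborhoods $\mathcal N_n(M)$ of the true distribution. A member of $\mathcal N_n(M)$ satisfies B1–B3 with the same $e_a$. Its distribution of $(X,P,S)$ and its conditional distributions of $Y^0$ and of $Y^1$ have density ratios, relative to the true ones, within $M/\sqrt n$ of 1. *Its coupling is arbitrary.* Let $N$ be a standard normal variable and $z$ its $1-\alpha/2$ quantile. Let $\ell$ be any bounded, continuous, non-decreasing function on $[0,\infty)$.

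**Result 2.**

*(a) Every sequence of estimators $\widehat\theta_n$ satisfies*
$$\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{\mathcal N_n(M)}\mathrm E\,\ell\big(\sqrt{n_0}\,|\widehat\theta_n-\theta|\big)\ \ge\ \mathrm E\,\ell\big(\sqrt{R^*}\,|N|\big).$$

*(b) Suppose intervals $\mathcal I_n$ satisfy $\liminf_n\inf_{\mathcal N_n(M)}\Pr[\theta\in\mathcal I_n]\ge1-\alpha$ for every $M$. Then*
$$\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{\mathcal N_n(M)}\mathrm E\big[\sqrt{n_0}\,|\mathcal I_n|\big]\ \ge\ 2z\sqrt{R^*}.$$

*(c) Under E3, the estimator $\widehat\theta(\widehat h^*)$ attains the bound in (a). The interval $\widehat\theta(\widehat h^*)\pm z(\widehat R/n_0)^{1/2}$ has the coverage required in (b) and attains the bound in (b).*

The lower bounds require neither regularity nor asymptotic linearity. They hold even if the distribution of $(X,P,S,A)$ is known.

**Consequences for the augmented weighting estimator:** For the population effect, the asymptotic variance of $\widehat\theta(0)$, scaled by $n_0$, is $V_{\rm pop}=V_0+\operatorname{Var}[g_1-g_0\mid P=0]$. The usual Wald interval estimates this variance. Define also
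$$G=\min_{\gamma\in\Gamma}\|m^\gamma\|^2 .$$
We say that the *shift condition* holds if $F_1(\cdot\mid x)$ is a translate of $F_0(\cdot\mid x)$ for almost every $x$ with $0<\lambda(x)<1$. For a binary outcome, this means that the conditional treatment effect is zero at those $x$.

**Result 3.**

*(a) The usual Wald interval has asymptotic coverage at least $1-\alpha$ for $\theta$, for every outcome distribution, if and only if $\lambda(X)\ge1/2$ almost surely given $P=0$.*

*(b) There is a correction $h^\dagger$ with*
$$R(h^\dagger,\gamma)\le R(0,\gamma)-G\qquad\text{for every }\gamma\in\Gamma,$$
*and no correction guarantees a larger reduction. Under E3, it is estimated by replacing $\widehat\kappa$ with 0 in (4). Moreover, $G=0$ if and only if the shift condition holds.*

*(c) We have $\max_\gamma R(0,\gamma)=R^*$ if and only if the shift condition holds and $\Pr[0<\lambda(X)<1/2]=0$.*

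Part (b) shows that, outside the shift condition, the augmented weighting estimator can be strictly improved for every coupling at once. Nothing needs to be known about the coupling to obtain the improvement.

**A closed-form estimator:** Let $c_-(x)$ and $c_+(x)$ be the covariances of $Y^0$ and $Y^1$ under the antitone and comonotone couplings at $x$. For a binary outcome,
$$c_-=-\min\{g_0g_1,(1-g_0)(1-g_1)\},\qquad c_+=\min(g_0,g_1)-g_0g_1 .$$
Where $b>0$, define
$$c^\circ=\text{the point of }[c_-,c_+]\text{ closest to }\frac{1-\kappa/b}{e_0/\sigma_0^2+e_1/\sigma_1^2},\qquad h^{\rm lin}_a=s_a\Big(1-\frac{c^\circ}{\sigma_a^2}\Big)\epsilon_a. \tag{5}$$
Put $h^{\rm lin}=0$ where $b=0$, and let $R^{\rm lin}=\max_\gamma R(h^{\rm lin},\gamma)$.

To estimate $h^{\rm lin}$, substitute bounded, consistent estimates in (5), keeping $\widehat\sigma_a^2$ away from zero. Condition E2 then only requires $(\|\widehat w-w\|_2+\|\widehat\lambda-\lambda\|_2)\|\widehat g_a-g_a\|_2=o_P(n^{-1/2})$. For a binary outcome, everything in (5) is a function of $g_a$, $p$, $q$, and $e_a$, which are already modeled in [1].

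**Result 4.**

*(a) For a binary outcome, $R^{\rm lin}=R^*$.*

*(b) If $e_0=e_1=1/2$, then $R^{\rm lin}\le\frac65R^*$ for every outcome distribution.*

*(c) If $e_0=e_1=1/2$, then $\max_\gamma R(0,\gamma)\le4R^*$, and the constant 4 cannot be lowered.*

**Intervals with exact coverage:** The coupling enters (2) through two terms, and a correction can make them cancel. Define
$$h_a^{\rm ex}=s_a\frac{\kappa}{b}\,\epsilon_a,\qquad R^{\rm ex}=\mathrm E_0\Big[\sum_a\sigma_a^2\Big\{\frac w{e_a}+(1-2e_a)\kappa+\frac{e_a\kappa^2}{b}\Big\}\Big]. \tag{6}$$
Call an estimator *asymptotically pivotal* if $\sqrt{n_0}(\widehat\theta_n-\theta)$ has one and the same limiting distribution along every sequence of distributions in $\mathcal N_n(M)$, for every $M$.

**Result 5.**

*(a) Suppose $\lambda(X)$ is bounded away from 0 and 1. Under E1 and E2 with $h=h^{\rm ex}$, estimator (1) is asymptotically pivotal with limit $N(0,R^{\rm ex})$. Its Wald interval, based on any consistent estimate of the identified quantity $R^{\rm ex}$, has coverage converging to exactly $1-\alpha$, uniformly over $\mathcal N_n(M)$.*

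*(b) If $\Pr[\lambda(X)\in\{0,1\}\mid P=0]>0$, then no estimator is asymptotically pivotal.*

The estimator in (a) is the augmented weighting estimator with the residual weight $w/e_a$ replaced by $w/e_a+(C-\lambda)\kappa/b$. When exactly half of the trial is nested at every $x$, the weights do not change.

## NUMERICAL ILLUSTRATION

**Setting:** We evaluate the formulas for a trial with equal allocation, no covariates, and a binary outcome with risk 1/2 in both arms. The values are exact limits, not simulation results. In this setting,
$$V_{\rm pop}=w=\frac\lambda\pi,\qquad \max_\gamma R(0,\gamma)=w+\max(\kappa,0),\qquad R^{\rm ex}=w+\frac{\kappa^2}{4b},$$
and $R^*=w+\frac14\max_{0\le y\le2}(2\kappa y-by^2)$. The maximizing $y$ is one minus the least favorable correlation of $Y^0$ and $Y^1$.

**Results:** Table 1 shows five designs. In the three with $\lambda<1/2$, the usual interval can cover the cohort effect far less often than its nominal level. The minimax estimator lowers the worst-case variance by 33% to 62%, and it coincides with the pivotal estimator. The least favorable correlation is then strictly between $-1$ and 1, so neither extreme coupling gives the bound.

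NEST has $\lambda=156/308$, just above the threshold of 1/2. If $\lambda$ and $\pi$ did not vary with covariates, and allocation were equal, the usual interval would be valid for the cohort effect. The worst-case variance of the augmented weighting estimator would then exceed $R^*$ by less than 5% for any outcome distribution (Appendix E).

## DISCUSSION

We have characterized optimal estimation of the treatment effect in the enrolled cohort of a partially nested trial. In fully nested and non-nested designs, moving from the population effect to the cohort effect changes only the variance. In partially nested designs it also changes the estimator. The non-nested participants supply an independent reference, against which we can judge whether the cohort's observed outcomes were unusually good or bad.

Our results do not affect the validity of the methods in [1] for the population effect, which remains the natural estimand for decisions about future patients. The cohort effect is relevant when the cohort itself is of interest, as with a complete regional registry or the patients of one health system over a given period. The distinction matters most when a small part of a large trial is nested in a cohort with high participation. This can occur when only a few centers record their non-randomized patients.

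The analysis has limitations. It is asymptotic, and we have not studied finite-sample performance. It assumes bounded outcomes, exchangeability of the pair of potential outcomes, complete follow-up, and full adherence. Result 5 does not cover the case in which $\lambda(X)$ approaches 0 or 1 without reaching them, and we do not claim that the constant 6/5 is the best possible.

In sum, the fraction of a trial that is nested determines both how the cohort effect should be estimated and whether conventional intervals cover it. Partial nesting also permits asymptotically exact inference for that effect, with no assumption about the dependence between the potential outcomes.

## REFERENCES

1. S. E. Robertson, M. A. Rysavy, M. L. Blakely, J. A. Steingrimsson, and I. J. Dahabreh, "Generalizability analyses with a partially nested trial design: the Necrotizing Enterocolitis Surgery Trial," arXiv:2306.00855, 2023.
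2. I. J. Dahabreh et al., "Study designs for extending causal inferences from a randomized trial to a target population," *American Journal of Epidemiology*, vol. 190, pp. 1632–1642, 2021.
3. M. L. Blakely et al., "Initial laparotomy versus peritoneal drainage in extremely low birthweight infants with surgical necrotizing enterocolitis or isolated intestinal perforation," *Annals of Surgery*, vol. 274, pp. e370–e380, 2021.
4. J. Neyman, "On the application of probability theory to agricultural experiments" (1923), translated in *Statistical Science*, vol. 5, pp. 465–472, 1990.
5. J. M. Robins, "Confidence intervals for causal parameters," *Statistics in Medicine*, vol. 7, pp. 773–785, 1988.
6. G. W. Imbens, "Nonparametric estimation of average treatment effects under exogeneity: a review," *Review of Economics and Statistics*, vol. 86, pp. 4–29, 2004.
7. L. B. Balzer, M. L. Petersen, and M. J. van der Laan, "Targeted estimation and inference for the sample average treatment effect in trials with and without pair-matching," *Statistics in Medicine*, vol. 35, pp. 3717–3732, 2016.
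8. P. M. Aronow, D. P. Green, and D. K. K. Lee, "Sharp bounds on the variance in randomized experiments," *Annals of Statistics*, vol. 42, pp. 850–871, 2014.
9. J. S. Sekhon and Y. Shem-Tov, "Inference on a new class of sample average treatment effects," *Journal of the American Statistical Association*, vol. 116, pp. 798–804, 2021.
10. Y. Jin and D. Rothenhäusler, "Tailored inference for finite populations: conditional validity and transfer across distributions," *Biometrika*, vol. 111, pp. 215–233, 2024.
11. C.-H. Zhang, "Estimation of sums of random variables: examples and information bounds," *Annals of Statistics*, vol. 33, pp. 2022–2041, 2005.
12. V. Chernozhukov et al., "Double/debiased machine learning for treatment and structural parameters," *Econometrics Journal*, vol. 21, pp. C1–C68, 2018.
13. N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali, "Kantorovich duality for general transport costs and applications," *Journal of Functional Analysis*, vol. 273, pp. 3327–3405, 2017.
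14. C. D. Aliprantis and K. C. Border, *Infinite Dimensional Analysis*, 3rd ed. Springer, 2006.
15. A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

## TABLES

**Table 1.** Asymptotic variances (scaled by $n_0$) and coverage of the cohort effect.

| $\lambda$ | $\pi$ | $V_{\rm pop}$ | $\max_\gamma R(0,\gamma)$ | Lowest coverage of usual 95% interval | $R^*$ | $R^{\rm ex}$ | Least favorable correlation |
|---|---|---|---|---|---|---|---|
| 0.75 | 0.50 | 1.500 | 1.500 | 95% | 1.500 | 2.000 | 1 |
| 156/308 | 156/382 | 1.240 | 1.240 | 95% | 1.240 | 1.240 | 1 |
| 0.25 | 0.50 | 0.500 | 1.000 | 83% | 0.667 | 0.667 | −0.33 |
| 0.10 | 0.50 | 0.200 | 1.000 | 62% | 0.556 | 0.556 | −0.78 |
| 0.10 | 0.80 | 0.125 | 0.925 | 53% | 0.347 | 0.347 | −0.11 |

The second row uses the enrollment counts of NEST, but not its outcomes.

## APPENDIX A: LARGE-SAMPLE DISTRIBUTION

**Proof of Result 1:** Define
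$$\xi_h=\underbrace{\sum_aT_as_aw\epsilon_a/e_a}_{\xi'}+\underbrace{\sum_aT_a(C-\lambda)h_a}_{\xi''}-\,C\tau .$$
Condition on the training sample for one fold. Consider the difference between the summand of (1) and the same summand evaluated at $(g_a,w,\lambda,h)$. Its $L^2$ norm is $o_P(1)$ by E1, because
$$\sum_a\mathrm E[T_a(C-\lambda)^2(\widehat h_a-h_a)^2]=\bar q\,\|\widehat h-h\|^2 .$$
Its mean is
$$\sum_as_a\mathrm E[p(\widehat w-w)(g_a-\widehat g_a)]+\sum_a\mathrm E\Big[pe_a(\lambda-\widehat\lambda)\int\widehat h_a\,dF_a\Big],$$
which is $o_P(n^{-1/2})$ by E2. Chebyshev's inequality, applied in each fold, gives
$$\sqrt{n_0}\{\widehat\theta(\widehat h)-\theta\}=n_0^{-1/2}\sum_i\xi_{h,i}+o_P(1). \tag{7}$$
The remainder is a function of the observed data, because the unobserved terms on the two sides cancel.

By B2 and B3, $\mathrm E[\xi_h\mid X]=0$. Also $\mathrm E[\xi'\xi''\mid X]=0$, because $C-\lambda$ has mean zero given $X$, $T_a=1$, and the potential outcomes. Using $pw=q$, $p\lambda(1-\lambda)=qb$, and $\sum_as_a\epsilon_a=\tau$, we obtain
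$$\begin{aligned}
\mathrm E[\xi'^2\mid X]&=qw\sum_a\sigma_a^2/e_a, & \mathrm E[\xi'C\tau\mid X]&=q\lambda\,\mathrm E[\tau^2\mid X],\\
\mathrm E[\xi''^2\mid X]&=qb\sum_ae_a\mathrm E[h_a^2\mid X], & \mathrm E[\xi''C\tau\mid X]&=qb\sum_ae_a\mathrm E[h_am_a^\gamma\mid X].
\end{aligned}$$
Finally, $\mathrm E[C\tau^2\mid X]=q\,\mathrm E[\tau^2\mid X]$. Hence $\mathrm E[\xi_h^2]=\bar qR(h,\gamma)$. Since $n_0/n\to\bar q$, the central limit theorem gives the result. ∎

**Lemma 1.** *Assume E1 and E2. Along any sequence of distributions in $\mathcal N_n(M)$, every subsequence has a further subsequence on which $\sqrt{n_0}\{\widehat\theta(\widehat h)-\theta\}$ converges in distribution to $N(0,r)$, for some $r$ between $\inf_\gamma R(h,\gamma)$ and $\sup_\gamma R(h,\gamma)$.*

*Proof.* Let primes on $p,q,\lambda,g_a,F_a,\gamma,\mathrm E$ denote a member of $\mathcal N_n(M)$, and let $\eta=M/\sqrt n$. The likelihood ratio of one observation is $1+O(\eta)$, so that of the observed sample has bounded second moment. Therefore (7) also holds along the sequence, with $\xi_h$ still defined from the unprimed functions. The mean of $\xi_h$ is now
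$$\sum_as_a\mathrm E'[(p'w-q')(g_a'-g_a)]+\sum_a\mathrm E'\Big[p'e_a(\lambda'-\lambda)\int h_a\,dF_a'\Big]=O(\eta^2).$$
The marginals of $\gamma'/(1+\eta)$ are bounded above by $F_0$ and $F_1$. Adding the product of the two deficits, scaled to have mass $\eta/(1+\eta)$, gives a coupling $\gamma_n\in\Gamma$ within total variation distance $\eta$ of $\gamma'$. Because $\xi_h$ is bounded, its variance is $\bar qR(h,\gamma_n)+O(\eta)$. Pass to a subsequence on which this converges and apply the Lindeberg theorem. ∎

## APPENDIX B: THE TRANSPORT PROBLEM

Let $k$ be either $\kappa$ or 0. For any bounded pair $h$, define
$$\rho(h,\gamma)=\mathrm E_0^\gamma[k\tau^2]+\|h\|^2-2\langle h,m^\gamma\rangle .$$
Thus $\rho(h,\gamma)=\rho(m^\gamma,\gamma)+\|h-m^\gamma\|^2$. Note that $m^\gamma$ is a correction, is bounded by 2, and is affine in $\gamma$.

**Lemma 2.** *The function $\gamma\mapsto\rho(m^\gamma,\gamma)$ attains its maximum $\rho^*$ at some $\gamma^*$. With $h^*=m^{\gamma^*}$, for all $\gamma$ and $h$,*
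$$\rho(h^*,\gamma)\le\rho^*,\qquad \rho(h,\gamma^*)=\rho^*+\|h-h^*\|^2 .$$

*Proof.* Identify $\Gamma$ with the set of distributions of $(X,Y^0,Y^1)$ having the given distributions of $(X,Y^0)$ and $(X,Y^1)$. This set is tight and closed, hence weakly compact.

The terms of $\rho(h,\gamma)$ that depend on $\gamma$ have the form $\mathrm E^\gamma[f(X,Y^a)Y^{1-a}]$ with $f$ bounded. Approximating $f$ by bounded continuous functions, in $L^1$ of the fixed distribution of $(X,Y^a)$, shows that these terms are continuous in $\gamma$. So $\rho(m^\gamma,\gamma)=\inf_h\rho(h,\gamma)$ is upper semicontinuous and attains its maximum.

The identity in the lemma is immediate. For the inequality, evaluate the objective at $(1-t)\gamma^*+t\gamma$:
$$\rho^*\ge(1-t)\rho^*+t\rho(h^*,\gamma)-t^2\|m^\gamma-h^*\|^2 .$$
Subtract $\rho^*$, divide by $t$, and let $t\downarrow0$. ∎

For $k=\kappa$, we have $R=V_0+\rho$, so $\max_\gamma R(h^*,\gamma)=R^*$.

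**Lemma 3.** *Under E3, the estimated correction from (4) satisfies E1 and E2 with $h=h^*$, and $\widehat R\to R^*$ in probability. With $\widehat\kappa$ replaced by 0, E1 and E2 hold for the $h^*$ of Lemma 2 with $k=0$.*

*Proof.* Let $\rho_x$ be (4) evaluated at the true functions, and let $\mathcal H_L$ be the compact class over which (4) is minimized. We use the measurable maximum theorem [14, Theorem 18.19]. It provides a measurable optimizer for an objective that is measurable in $x$ and continuous on a compact feasible set depending measurably on $x$. Hence $\widetilde h$ can be chosen measurably, and $\mathrm E_0[\rho_X(h)]=\max_\gamma\rho(h,\gamma)$ whenever $h$ is continuous in the outcome.

For $h\in\mathcal H_L$, the integrand of (4) is $O(L)$-Lipschitz in $(y^0,y^1)$ and $O(1)$-Lipschitz in $(g_0,g_1,\lambda,\pi)$. Any coupling of $(F_0,F_1)$ can be glued to optimal Wasserstein couplings of each $F_a$ with $\widehat F_a$. This produces a coupling of $(\widehat F_0,\widehat F_1)$, and the same works in reverse. Since $|\widehat g_a-g_a|\le d_a$, it follows that, for $L\ge1$ and an absolute constant $K$,
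$$\sup_{h\in\mathcal H_L}|\widehat\rho_x(h)-\rho_x(h)|\le\zeta(x):=K\{L(d_0+d_1)+|\widehat\lambda-\lambda|+|\widehat\pi-\pi|\}.$$
By E3, $\mathrm E_0[\zeta]=o_P(1)$.

Fix $\eta>0$. Lipschitz functions are dense in $L^2$, and $\max_\gamma\rho(h,\gamma)$ is continuous in $h$. So there is a Lipschitz pair $h'$, bounded by 2, with $\max_\gamma\rho(h',\gamma)\le\rho^*+\eta$. For large $n$, $h'(x,\cdot)\in\mathcal H_L$ for all $x$. By Lemma 2 and the definition of $\widetilde h$,
$$\rho^*+\|\widetilde h-h^*\|^2=\rho(\widetilde h,\gamma^*)\le\mathrm E_0[\rho_X(\widetilde h)]\le\mathrm E_0[\rho_X(h')]+2\mathrm E_0[\zeta]\le\rho^*+\eta+o_P(1).$$
Thus $\|\widetilde h-h^*\|\to0$ and $\mathrm E_0[\widehat\rho_X(\widetilde h)]\to\rho^*$ in probability. The law of large numbers within each fold then gives the consistency of $\widehat R$.

Last, $|\int\widehat h_a^*\,dF_a|=|\int\widetilde h_a\,d(F_a-\widehat F_a)|\le Ld_a$, which gives E2. Centering under $F_a$ is an orthogonal projection that fixes $h^*$, and centering under $\widehat F_a$ differs from it by at most $Ld_a$. Hence $\|\widehat h^*-h^*\|\to0$ in probability. ∎

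## APPENDIX C: THE MINIMAX BOUND

We construct a one-dimensional submodel and apply the classical Bayesian argument for local asymptotic minimax bounds [15, Chapter 8]. The split of the error into an estimation part and a prediction part follows Zhang [11].

**A least favorable submodel:** Fix $\gamma\in\Gamma$ with $\gamma\ge\delta F_0\otimes F_1$ for some $\delta>0$, and write $m=m^\gamma$. Define
$$k_a=s_aw\epsilon_a/e_a-\lambda m_a,\qquad \gamma_t=\gamma+t(k_0+k_1)\,F_0\otimes F_1 .$$
Each $k_a$ is bounded and has conditional mean zero. For small $|t|$, $\gamma_t$ is therefore a conditional distribution with marginals $(1+tk_a)F_a$. Keep the distribution of $(X,P,S,A)$ fixed. The likelihood ratio of one observation is then $1+tU$, where $U=\sum_aT_ak_a$.

Put $\Delta=Y^1-Y^0$ and $\mu^t=\mathrm E^t[C\Delta\mid O]$. At $t=0$, define
$$\mu=\mu^0=C(g_1-g_0)+C\sum_aT_am_a,\qquad J=\mathrm E[U^2],\qquad v=\mathrm E[(C\Delta-\mu)^2].$$
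Because $\gamma\ge\delta F_0\otimes F_1$, the conditional variance of $\Delta$ given $O$ is at least $\delta\delta_0$. Hence $v>0$. Direct substitution gives $\xi_m=U-(C\Delta-\mu)$. The two terms are orthogonal, so
$$J+v=\bar qR(\gamma). \tag{8}$$
In particular, $R^*>0$.

The conditional moments of $C\Delta$ given $O$ are affine functions of $t$ with bounded coefficients, divided by $1+tU$. Hence, uniformly, $\mu^t=\mu+t\dot\mu+O(t^2)$ with $\dot\mu$ bounded, and the conditional variance changes by $O(t)$. Differentiating the identity $\mathrm E^t[C\Delta]=\mathrm E[(1+tU)\mu^t]$ at $t=0$ gives
$$\mathrm E[\dot\mu]=\sum_a\mathrm E[qs_a\epsilon_ak_a]-\sum_a\mathrm E[pe_a\lambda m_ak_a]=\sum_a\mathrm E[pe_ak_a^2]=J .$$

Let $Q_{n,u}$ be the distribution of the sample at $t=u/\sqrt n$, and let
$$Z_n=n^{-1/2}\sum_iU_i,\qquad W_n=n^{-1/2}\sum_i(C_i\Delta_i-\mu_i).$$
For each fixed $u$, three facts hold.

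(i) The likelihood ratio of the observed sample differs from $e^{uZ_n-u^2J/2}$ by a term that tends to zero in $L^1(Q_{n,0})$. The difference is $o_P(1)$ by Taylor expansion. Both quantities have bounded second moments, because $U$ is bounded and centered.

(ii) Under $Q_{n,u}$, $Z_n$ converges in distribution to $N(uJ,J)$.

(iii) Under $Q_{n,u}$, the Kolmogorov distance between $N(uJ,v)$ and the conditional distribution of $W_n$ given the observed sample tends to zero in probability. Indeed, the summands are bounded and conditionally independent. The conditional mean of $W_n$ is $un^{-1}\sum_i\dot\mu_i+O(n^{-1/2})$, which tends to $uJ$, and its conditional variance tends to $v$. The Berry–Esseen theorem applies.

**A bound on average coverage:** Let $\phi_\nu$ be the $N(0,\nu^2)$ density. Define $V_\nu=v+J^2/(J+\nu^{-2})$ and $H(y)=\Pr[|N|\le y/2]$. For any intervals $I_n$ computed from the observed sample, put
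$$f_n(u)=\mathrm E^{n,u}\big[I(W_n\in I_n)-H(|I_n|/\sqrt{V_\nu})\big].$$
Here and below, integrands are set to zero where $|u|/\sqrt n$ is too large for $Q_{n,u}$ to be defined. We claim that
$$\limsup_n\int f_n(u)\phi_\nu(u)\,du\le0. \tag{9}$$

To prove this, fix $K$. Write $\mathsf N_{uJ,v}$ for the normal probability measure with mean $uJ$ and variance $v$, and let
$$\widetilde f_n(u)=\mathrm E^{n,0}\Big[I(|Z_n|\le K)\,e^{uZ_n-u^2J/2}\big\{\mathsf N_{uJ,v}(I_n)-H(|I_n|/\sqrt{V_\nu})\big\}\Big].$$
By (i) and (iii), $|f_n(u)-\widetilde f_n(u)|\le Q_{n,u}[|Z_n|>K]+o(1)$.

For fixed data, $e^{uZ_n-u^2J/2}\phi_\nu(u)$ is proportional to a normal density in $u$ with variance $(J+\nu^{-2})^{-1}$. Mixing $\mathsf N_{uJ,v}$ over this density gives a normal distribution with variance $V_\nu$. Such a distribution assigns probability at most $H(|I_n|/\sqrt{V_\nu})$ to $I_n$. Therefore $\int\widetilde f_n\phi_\nu\le0$.

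Since $|f_n|\le1$ and $|\widetilde f_n(u)|\le e^{K|u|}$, the reverse Fatou lemma and (ii) bound the left side of (9) by $\Pr[(J+\nu^2J^2)^{1/2}|N|\ge K]$. Letting $K\to\infty$ proves (9).

Now $n_0\theta/\sqrt n$ equals $W_n$ plus an observed quantity, and $n_0/n\to\bar q$. Also, $H(cy)$ is continuous in $c>0$, uniformly in $y\ge0$. So, with $r_\nu^2=V_\nu/\bar q$, any intervals $\mathcal I_n$ for $\theta$ satisfy
$$\limsup_n\int\mathrm E^{n,u}\big[I(\theta\in\mathcal I_n)-H(\sqrt{n_0}\,|\mathcal I_n|/r_\nu)\big]\phi_\nu(u)\,du\le0. \tag{10}$$

**Proof of Result 2:** By (8), $r_\nu^2\to R(\gamma)$ as $\nu\to\infty$. Take $\gamma=(1-\delta)\gamma^*+\delta F_0\otimes F_1$. Then $R(\gamma)$ is a polynomial in $\delta$ and tends to $R^*$ as $\delta\to0$. It therefore suffices to prove (a) and (b) with $r_\nu$ in place of $\sqrt{R^*}$. For each $K$, the distributions $Q_{n,u}$ with $|u|\le K$ belong to $\mathcal N_n(M)$ once $M\ge K\max_a\sup|k_a|$.

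(a) We may assume $\ell(0)=0$. Applying (10) to the intervals $\widehat\theta_n\pm y/\sqrt{n_0}$ gives
$$\liminf_n\int Q_{n,u}\big[\sqrt{n_0}\,|\widehat\theta_n-\theta|>y\big]\phi_\nu(u)\,du\ge\Pr[r_\nu|N|>y].$$
Integrate with respect to $d\ell(y)$ and use Fatou's lemma. The limit inferior of the average risk is then at least $\mathrm E\,\ell(r_\nu|N|)$. Values $|u|>K$ contribute at most $\Pr[\nu|N|>K]\sup\ell$, and the rest of the average is at most the supremum over $\mathcal N_n(M)$. Let $K\to\infty$.

(b) By Fatou's lemma, the average coverage has limit inferior at least $1-\alpha$. Let $\Lambda_n(M)$ be the supremum of $\mathrm E[\sqrt{n_0}\,|\mathcal I_n|]$ over $\mathcal N_n(M)$. The function $H$ is concave and increasing on $[0,\infty)$, so (10) and Jensen's inequality give
$$\liminf_nH(\Lambda_n(M)/r_\nu)\ge1-\alpha-\Pr[\nu|N|>K].$$
Let $K\to\infty$ and use $H(2z)=1-\alpha$.

(c) By Lemmas 1–3, along any sequence in $\mathcal N_n(M)$, every subsequential limit of the scaled error is a centered normal distribution with variance at most $R^*$. The bounded estimate $\widehat R$ converges to $R^*>0$ along the same sequence, by the second moment bound in Lemma 1. The statements about risk, coverage, and expected length follow. ∎

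## APPENDIX D: THE AUGMENTED WEIGHTING ESTIMATOR

**Proof of Result 3:** (a) By (2), the asymptotic coverage is $\Pr[|N|\le z\{V_{\rm pop}/R(0,\gamma)\}^{1/2}]$. This is at least $1-\alpha$ exactly when
$$\mathrm E_0^\gamma[\kappa\tau^2]\le\operatorname{Var}[g_1-g_0\mid P=0].$$
The inequality always holds if $\kappa\le0$ almost surely in the cohort. Otherwise, let $Y^0$ be Bernoulli(1/2) independently of $X$. Set $Y^1=1-Y^0$ where $\kappa>0$ and $Y^1=Y^0$ elsewhere. The left side is then positive and the right side is zero.

(b) With $k=0$, we have $\rho(h,\gamma)=R(h,\gamma)-R(0,\gamma)$ and $\rho^*=-G$. Lemma 2 gives $h^\dagger$ and shows that no correction does better. Lemma 3 gives its estimator.

For any coupling,
$$\mathrm E^\gamma[\tau^2\mid X]=\mathrm E[\epsilon_1m_1^\gamma-\epsilon_0m_0^\gamma\mid X].$$
So $\|m^\gamma\|=0$ holds if and only if $\epsilon_1=\epsilon_0$ almost surely on $\{b>0\}$. A coupling with this property exists if and only if the shift condition holds. Because the minimum defining $G$ is attained, the last claim follows.

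(c) Suppose $\max_\gamma R(0,\gamma)=R^*$. Since $R(0,\gamma^*)=R^*+\|h^*\|^2$, we have $\|h^*\|=0$. Hence the shift condition holds, $\tau=0$ on $\{b>0\}$ under $\gamma^*$, and $\gamma^*$ maximizes $R(0,\cdot)$. If $\{0<\lambda<1/2\}$ had positive probability, replacing $\gamma^*$ by $F_0\otimes F_1$ on that set would increase $R(0,\cdot)$, a contradiction.

Conversely, suppose both conditions hold. Let $\gamma$ be comonotone where $\kappa\le0$ and antitone elsewhere. It maximizes $R(0,\cdot)$ and has $\|m^\gamma\|=0$. Therefore $\max R(0,\cdot)=R(\gamma)\le R^*$. The reverse inequality always holds. ∎

## APPENDIX E: LINEAR CORRECTIONS

Let $h_a=s_at_a(X)\epsilon_a$, and let $c=\operatorname{Cov}[Y^0,Y^1\mid X]$. As the coupling varies, $c$ ranges over $[c_-,c_+]$. Equation (2) becomes $R(h,\gamma)=\mathrm E_0[r(t,c)]$, where
$$r(t,c)=w\sum_a\frac{\sigma_a^2}{e_a}+\kappa(\sigma_0^2+\sigma_1^2-2c)+b\sum_ae_a\{t_a^2\sigma_a^2-2t_a(\sigma_a^2-c)\}. \tag{11}$$
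The minimum over $t$ is attained at $t_a=1-c/\sigma_a^2$ and equals the concave function
$$r(c)=r(0)+2(b-\kappa)c-bc^2\sum_ae_a/\sigma_a^2 .$$
Where $b>0$, its maximizer on $[c_-,c_+]$ is the $c^\circ$ of (5). Where $b=0$, let $c^\circ$ be a maximizing endpoint.

For the slopes in (5), the affine function $c\mapsto r(t,c)$ is tangent to $r(c)$ at $c^\circ$. It is therefore also maximized at $c^\circ$, and $R^{\rm lin}=\mathrm E_0[r(c^\circ)]\ge R^*$. Let $\gamma^\circ$ be a mixture of the antitone and comonotone couplings that has conditional covariance $c^\circ$.

**Proof of Result 4:** (a) For a binary outcome, every correction is linear in $\epsilon_a$. Hence $R(\gamma^\circ)=\mathrm E_0[r(c^\circ)]$, so $R^*\ge R^{\rm lin}$.

(b) Work at a fixed $x$, and put
$$\Sigma=(\sigma_0^2+\sigma_1^2)/2,\qquad f=4w+2\kappa-b,\qquad B=|b-\kappa|,\qquad y=|c^\circ|/\Sigma\le1 .$$
Then $r(0)=\Sigma f$. Note that $w\ge\lambda$ and $b\le1-\lambda$.

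If $b\ge\kappa$, then $f-b-2B=4(w+\kappa-b)\ge0$. If $b<\kappa$, then $f-b-2B=4w\ge0$. In both cases, $f\ge b+2B$.

We have $(b-\kappa)c^\circ=B\Sigma y$ and $\sum_ae_a/\sigma_a^2\ge1/\Sigma$. Hence
$$r(c^\circ)\le\Sigma(f+2By-by^2).$$

For a lower bound on $R^*$, take $\gamma=\beta\gamma^\circ+(1-\beta)F_0\otimes F_1$, with $\beta=\min(1,By/b)$ if $b>0$ and $\beta=1$ if $b=0$. Then
$$m_a^\gamma=s_a\big\{\epsilon_a-\beta\,\mathrm E^{\gamma^\circ}[\epsilon_{1-a}\mid X,Y^a]\big\}.$$
Jensen's inequality gives $\mathrm E[(m_a^\gamma)^2\mid X]\le\sigma_a^2-2\beta c^\circ+\beta^2\sigma_{1-a}^2$. The contribution of $x$ to $R(\gamma)$ is therefore at least
$$\Sigma(f+2By\beta-b\beta^2),$$
which is at least $\Sigma f$.

The upper and lower bounds agree if $b=0$. If $b>0$, their difference divided by $\Sigma$ is
$$2By-(b+B^2/b)y^2\quad\text{when }By\le b,\qquad\quad b(1-y^2)\le b(1-b^2/B^2)\quad\text{when }By>b .$$
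Both expressions are at most $bB^2/(b^2+B^2)$. Moreover,
$$(b+2B)(b^2+B^2)\ge bB^2+2B\cdot2bB=5bB^2 .$$
The difference is thus at most $\Sigma(b+2B)/5\le\Sigma f/5$. Averaging over $x$ gives $R^{\rm lin}\le\frac65R(\gamma)\le\frac65R^*$.

(c) Write $\kappa_+=\max(\kappa,0)$. Since $\mathrm E[\tau^2\mid X]\le4\Sigma$, and $m_a^\gamma=s_a\epsilon_a$ under the independent coupling,
$$R(0,\gamma)\le4\,\mathrm E_0[\Sigma(w+\kappa_+)],\qquad R^*\ge R(F_0\otimes F_1)=\mathrm E_0[\Sigma f]. \tag{12}$$
Also,
$$f-w\ge3\lambda+2(1-2\lambda)-(1-\lambda)=1\ge\kappa_+,$$
which proves the inequality. In the setting of the numerical illustration, let $\lambda\to0$ and $\pi\to1$. Then $\max_\gamma R(0,\gamma)\to1$ and $R^*\to1/4$, so the constant is sharp. ∎

For the enrollment fractions of NEST, (12) bounds the ratio $\max_\gamma R(0,\gamma)/R^*$ by $4w/f<1.05$.

## APPENDIX F: PIVOTAL ESTIMATORS

**Proof of Result 5(a):** Since $b\ge p\lambda(1-\lambda)$, the correction $h^{\rm ex}$ is bounded. Setting $t_0=t_1=\kappa/b$ in (11) makes the coefficient of $c$ equal to $-2\kappa+2\kappa=0$. The remaining terms give (6). Thus $R(h^{\rm ex},\gamma)=R^{\rm ex}$ for all $\gamma$, and $R^{\rm ex}\ge R^*>0$. Lemma 1 gives the limit $N(0,R^{\rm ex})$ along every sequence in $\mathcal N_n(M)$. A consistent variance estimate remains consistent along such sequences, which gives the coverage statement. ∎

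**Proof of Result 5(b):** We use the characteristic function argument behind the convolution theorem [11, 15]. One of the sets $\{\lambda=0\}$ and $\{\lambda=1\}$ has positive probability in the cohort; call it $\mathcal B$. On $\mathcal B$, we have $b=0$ and $T_a(C-\lambda)=0$ almost surely, and $\kappa$ is constant, equal to 1 or $-1$. Define
$$\gamma=F_0\otimes F_1,\qquad \gamma'=\{1+\tfrac12I(X\in\mathcal B)\,\epsilon_0\epsilon_1\}\,F_0\otimes F_1 .$$
Both belong to $\Gamma$ and are at least $\frac12F_0\otimes F_1$, so Appendix C applies to each. They differ only on $\mathcal B$. Hence $\xi_{m^\gamma}$ and $\xi_{m^{\gamma'}}$ are the same function $\xi$ of the full data, and
$$R(\gamma)-R(\gamma')=\mathrm E_0[I(X\in\mathcal B)\,\kappa\,\sigma_0^2\sigma_1^2]\ne0. \tag{13}$$

Suppose $\widehat\theta_n$ is asymptotically pivotal, and let $\chi$ be the characteristic function of its limit. Put
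$$D_n=\sqrt{n_0}(\widehat\theta_n-\theta)-n_0^{-1/2}\sum_i\xi_i .$$
The unobserved terms cancel, so $D_n$ is a function of the observed sample. It is tight, and it has the same distribution under $\gamma$ and $\gamma'$. Pass to a subsequence on which $D_n$ converges in distribution jointly with the statistics $Z_n$ of both submodels.

Consider the submodel through $\gamma$, and denote the limit of $(D_n,Z_n)$ under $Q_{n,0}$ by $(D_\infty,Z)$. Under $Q_{n,u}$,
$$\sqrt{n_0}(\widehat\theta_n-\theta)=D_n+(Z_n-W_n)/\sqrt{\bar q}+o_P(1).$$
Facts (i) and (iii) of Appendix C then give, for all real $u$ and $\omega$,
$$\chi(\omega)=e^{-\omega^2v/(2\bar q)}\;\mathrm E\Big[\exp\Big\{uZ-\frac{u^2J}2+i\omega\Big(D_\infty+\frac{Z-uJ}{\sqrt{\bar q}}\Big)\Big\}\Big].$$
Because $Z$ is normal, the right side is an entire function of $u$. It is constant for real $u$, so it is constant for complex $u$. Taking $u=-i\omega/\sqrt{\bar q}$ and using (8) gives
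$$\chi(\omega)=\mathrm E[e^{i\omega D_\infty}]\,e^{-\omega^2R(\gamma)/2}.$$
The same identity holds for $\gamma'$, with the same $D_\infty$. Characteristic functions do not vanish near zero, so $R(\gamma)=R(\gamma')$. This contradicts (13). ∎
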